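# Optimal Delay Constants for Sequential Nonparametric Detection of an Anomalous Data Stream under Full or Restricted Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Among $S\ge3$ independent i.i.d. data streams, exactly one has distribution $q$ and the others have distribution $p$. The distributions are unknown and distinct, on a countably generated space, and $M$ streams can be read at each step. For $M=S$, Sreenivasan and Bhashyam bounded the expected delay of a universal test by $32K^2\log(1/P_{\max})/\mathrm{MMD}^4$, where $K$ bounds the kernel. For every $M$, we give a universal test with expected delay at most $K\log(1/P_{\max})/(c\,\mathrm{MMD}^2)$. The constant $c$ is explicit: it is $2(S-2)/S$ for $M=S$ and $1/4$ for $M=1$. For the Gaussian kernel, no universal test has a larger constant. We also determine the best constant for every bounded kernel and for total variation. A second test exceeds the classical fixed-confidence exponent at every pair $(p,q)$, by a factor depending only on $S$ and $M$. All bounds are asymptotic as the error probability vanishes with $(p,q)$ fixed.**

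## I. Introduction

Finding the one stream that behaves differently from the others is a basic task in monitoring and search. We study it when neither the typical distribution $p$ nor the anomalous distribution $q$ is known. Following [10], [13], we measure a sequential test by its exponent, the limiting ratio of $\log(1/P_{\max})$ to the expected stopping time.

For arbitrary distributions, Sreenivasan and Bhashyam [13, Thm. 3] obtained the exponent $\mathrm{MMD}^4(p,q)/(32K^2)$ using the maximum mean discrepancy (MMD) of [7]. They left restricted sampling as an open direction. Zhu and Zhou [17] obtained exponents of the same order while also allowing that no stream is anomalous.

Sharper results are known on finite alphabets. Li, Nitinawarat and Veeravalli [10] achieved a generalized Jensen–Shannon exponent. Diao and Zhou [6] proved it optimal among tests with a common error bound for all $(p,q)$. They also proved a Rényi exponent optimal among tests with a common bound on the expected delay. With one stream read per step and a common error bound, optimal tests are known for Poisson streams [14] and exponential families [12]. Degenne and Serré [5] recently found the optimal rate under such an error bound for general dominated models.

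The criterion of [13] imposes neither kind of common bound, and we show that this freedom yields larger exponents. For exactly one anomaly and every number $M$ of streams read per step, we do the following.

1. We give a test with an explicit exponent, which is at least $c\,\mathrm{MMD}^2/K$. For $M=S$, its exponent is asymptotically $2(S-1)/S$ times each of the two optimal exponents of [6] as the likelihood ratio of $q$ to $p$ tends uniformly to one.
2. We prove a matching converse for $c$, valid for all adaptive sampling rules.
3. We give another test whose exponent exceeds the fixed-confidence constant at every pair $(p,q)$.

Several ingredients come from earlier work. Power-law thresholds appear in [13]. Waiting until the presumed typical streams agree is the device of [6], [8], and exploring before verifying goes back to Chernoff [3]. Berk [2] compared error rates and delays of stopping boundaries for a normal mean. Our threshold for $M=S$ imitates the symmetric sequential probability ratio test, which is optimal for normal means $\pm\mu$ for every $\mu$ at once [16]. The main new step is to split the samples of the typical streams between two divergences, one governing the delay and the other the error, and to optimize this split jointly with the sampling frequencies and the threshold.

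## II. Problem Statement

The streams take values in a space with a countably generated $\sigma$-field, such as any separable metric space. They are independent, and each is i.i.d. Under hypothesis $i$, stream $i$ has law $q$ and the others have law $p\ne q$. We write $k=S-2\ge1$ and fix $M\in\{1,\dots,S\}$.

At each step, a test chooses $M$ distinct streams using its past observations and receives a new sample from each. It stops after $N$ steps and outputs an index $\delta$. The setting of [13] is $M=S$. Put
$$P_{\max}(p,q)=\max_i\mathbb P_i[\delta\ne i],\qquad T(p,q)=\max_i\mathbb E_i[N].$$
A family of tests indexed by $C\to\infty$, and not depending on $(p,q)$, *achieves* the exponent $r$ if, for every $p\ne q$, we have $T<\infty$, $P_{\max}\to0$ and
$$\liminf_{C\to\infty}\frac{\log(1/P_{\max}(p,q))}{T(p,q)}\ge r(p,q).$$

Let $D$ denote relative entropy. For weights $u,v\geq 0$, define
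$$G_{u,v}(p,q)=\inf_m\{uD(q\|m)+vD(p\|m)\},$$
$$R_{u,v}(p,q)=\inf_m\{uD(m\|q)+vD(m\|p)\}.$$
Both are nondecreasing and homogeneous of degree one in $(u,v)$. Let $u,v>0$. The first infimum is attained at $m=(uq+vp)/(u+v)$ and is at most $(u+v)\log2$. The second is a multiple of a Rényi divergence [15, Thm. 30]:
$$R_{u,v}(p,q)=-(u+v)\log\int q^{u/(u+v)}p^{v/(u+v)}.$$
Let $\mathrm{TV}=\sup_B|p(B)-q(B)|$. Pinsker's inequality, the triangle inequality and the Cauchy–Schwarz inequality give
$$\min\{G_{u,v},R_{u,v}\}\ge\frac{2uv}{u+v}\,\mathrm{TV}^2. \tag{1}$$

For a bounded measurable positive definite kernel $\kappa$, put
$$\Delta_\kappa^2=\sup_{x,y}\{\kappa(x,x)+\kappa(y,y)-2\kappa(x,y)\},$$
and assume $\Delta_\kappa>0$. Functions in the unit ball of its reproducing kernel Hilbert space have oscillation at most $\Delta_\kappa$, so
$$\mathrm{MMD}(p,q)\le\Delta_\kappa\,\mathrm{TV}. \tag{2}$$
If $0\le\kappa\le K$, as in [13], then $\Delta_\kappa^2\le2K$. Equality holds for the Gaussian kernel on Euclidean space, with $K=1$.

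An *allocation* is a pair $w=(w_1,w_2)\in[0,1]^2$ with $w_1+(S-1)w_2=M$. It specifies how often the suspected stream and each other stream are read. The *fixed-confidence constant* is
$$D^*(p,q)=\max_w G_{w_1,kw_2}(p,q).$$
It is the constant in the standard lower bound $\mathbb E_i[N]\ge(1+o(1))\log(1/\beta)/D^*$ for tests whose error is at most $\beta$ for all pairs simultaneously. For $M=S$, the two optimal exponents of [6] are $D^*=G_{1,k}$ and $R_{1,k}$.

## III. Proposed Nonparametric Sequential Tests

Fix nested finite partitions $\Pi_1,\Pi_2,\dots$ that generate the $\sigma$-field and satisfy $|\Pi_n|\le\sqrt n$. For example, let $\Pi_n$ be generated by the first $\lfloor\frac12\log_2n\rfloor$ sets of a generating sequence.

The test has three parameters: a rational allocation $w$, a number $b\in(0,kw_2]$, and $\theta\in[0,1)$. Put $a=kw_2-b$. If $\theta>0$, we require $w_1>0$ and $a>0$. The test consists of one verifier for each hypothesis, together with a scheduler.

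*Verifier $i$.* It keeps its own samples and its own clock $n$. Let $d$ be a common denominator of $w_1$ and $w_2$. In each period of $d$ steps, it reads stream $i$ exactly $dw_1$ times and every other stream $dw_2$ times. To arrange this, list these readings stream by stream, cut the list into $M$ rows of length $d$, and read one column per step [11].

When $n$ is a multiple of $d$, let $\hat P_l$ be the empirical distribution of stream $l$ on $\Pi_n$. Let $\hat P_{ij}$ be the average of $\hat P_l$ over $l\notin\{i,j\}$, and put
$$\Gamma_n=\min_{j\ne i}G_{w_1,a}(\hat P_{ij},\hat P_i).$$
The verifier accepts at the first such $n$ for which
$$\max_{j,l\ne i}\|\hat P_j-\hat P_l\|_1\le n^{-1/8}\quad\text{and}\quad n\,\Gamma_n^{\theta}\ge C. \tag{3}$$
For $\theta=0$, the second condition is $n\ge C$, and $\Gamma_n$ is not computed.

*Scheduler.* Round $u=1,2,\dots$ begins with $S$ steps, from which one exploration sample of each stream is kept. Let $\hat Q_l$ be the empirical distribution on $\Pi_u$ of the $u$ exploration samples of stream $l$. The *leader* is the smallest index $i$ minimizing $\max_{j,l\ne i}\|\hat Q_j-\hat Q_l\|_1$. The leader's verifier is then advanced by $u$ steps. The test stops when a verifier accepts, and outputs its index.

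*Theorem 1:* For every $p\ne q$, this test has finite expected stopping time. As $C\to\infty$,
$$\limsup\frac TC\le G_{w_1,a}^{-\theta},\qquad \liminf\frac{\log(1/P_{\max})}{C}\ge\theta^{-\theta}\Big(\frac{R_{w_2,b}}{1-\theta}\Big)^{1-\theta}. \tag{4}$$
It therefore achieves the exponent
$$\Big(\frac{G_{w_1,a}}{\theta}\Big)^{\theta}\Big(\frac{R_{w_2,b}}{1-\theta}\Big)^{1-\theta}. \tag{5}$$
Factors raised to the power zero are read as one.

*Proof:* See Section VI-B. ∎

### A. The best constant in the delay bound

Choose
$$w_1=\begin{cases}1,&M=S,\\ \min\{1,\ M(k-1)/(2k)\},&M<S,\end{cases}\qquad w_2=\frac{M-w_1}{S-1}.$$
Put $s=w_1+w_2$, $\rho=(M-s)/s$, $\theta=w_1/s$ and $b=\rho w_2$. Define $c=s(1-s/M)$, that is,
$$c=\begin{cases}M/4,&M\le2\text{ or }(S,M)=(4,3),\\[1mm] \dfrac{(S-2)(M-1)(S+M-2)}{M(S-1)^2},&\text{otherwise.}\end{cases} \tag{6}$$

*Theorem 2:* With these parameters, the test achieves
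$$r^\circ=s\,G_{1,\rho}^{\,\theta}\,R_{1,\rho}^{\,1-\theta}\ \ge\ 2c\,\mathrm{TV}^2\ \ge\ \frac{2c\,\mathrm{MMD}^2}{\Delta_\kappa^2}. \tag{7}$$
In particular, for every kernel with $0\le\kappa\le K$, every pair with $\mathrm{MMD}(p,q)>0$ and every $i$,
$$\mathbb E_i[N]\le\frac{K\log(1/P_{\max})}{c\,\mathrm{MMD}^2(p,q)}(1+o(1)). \tag{8}$$

*Proof:* See Section VI-C. ∎

For $M=S$, we have $c=2(S-2)/S$ and $r^\circ=2\sqrt{G_{1,k/2}R_{1,k/2}}$. The bound (8) is smaller than that of [13] by the factor $32cK/\mathrm{MMD}^2\ge16c$. Since $c\ge1/4$, this factor is at least four even when only one stream is read per step.

For the converse, fix $p$ and a bounded function $h$ with $\int h\,dp=0$ and $\int h^2dp>0$. Put $\mu=s/M$ and $\chi_\varepsilon=\frac12\varepsilon^2\int h^2dp$. For small $\varepsilon>0$, define
$$q_\varepsilon=(1+\varepsilon h)p,\qquad p'_\varepsilon=(1+\mu\varepsilon h)p,\qquad q'_\varepsilon=(1+(\mu-1)\varepsilon h)p.$$

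*Theorem 3:* Let $r$ be achieved by any family of tests that reads $M$ streams per step. Then, for every such $p$ and $h$, and with the convention $0\cdot\infty=0$,
$$\limsup_{\varepsilon\to0}\frac{\sqrt{r(p,q_\varepsilon)\,r(p'_\varepsilon,q'_\varepsilon)}}{\chi_\varepsilon}\le c. \tag{9}$$
The exponent $r^\circ$ equals $c\chi_\varepsilon(1+O(\varepsilon))$ at both pairs. Moreover, if $c'>c$, no family achieves $2c'\,\mathrm{TV}^2$, and for each kernel $\kappa$ no family achieves $2c'\,\mathrm{MMD}^2/\Delta_\kappa^2$.

*Proof:* See Section VI-D. ∎

Thus the constant in (8) is optimal for the Gaussian kernel. By (9), a test that gains a constant factor over $r^\circ$ at $(p,q_\varepsilon)$ loses at least that factor at $(p'_\varepsilon,q'_\varepsilon)$, as $\varepsilon\to0$.

*Remark 1:* Let $M=S$. At $(p,q_\varepsilon)$, both $G_{1,k}$ and $R_{1,k}$ are asymptotic to $\chi_\varepsilon(S-2)/(S-1)$, so $r^\circ$ is larger by the factor $2(S-1)/S$. The exponent $D(p\|q)+D(q\|p)$ for known distributions [1] is asymptotic to $2\chi_\varepsilon$. Hence our test retains the fraction $(S-2)/S$ of it.

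### B. An improvement at every pair of distributions

We do not claim that $r^\circ$ exceeds the earlier exponents at every pair. Other parameters give such an improvement over $D^*$.

*Theorem 4:* For every $S\ge3$ and $M$, some family of tests achieves $\lambda D^*(p,q)$, where $\lambda>1$ does not depend on $(p,q)$. One may take:

1. for $M=S$ and any $b\in(0,1)$, $\ \lambda=1+b\big[(kb)^{-b/(1+b)}-1/k\big]$;
2. for $M<S$, $\ \lambda=1+1/(160k)$.

*Proof:* See Section VI-E. ∎

*Remark 2:* These results do not contradict the converses in [5], [6]. Our tests, like that of [13], come with no error bound or delay bound that is uniform over $(p,q)$.

## IV. Numerical Comparison

We evaluate the formulas for $S=5$, the value used in [13]. At $(p,q_\varepsilon)$, the ratio $D^*/\chi_\varepsilon$ tends to $\max_w kw_1w_2/(w_1+kw_2)$, while $r^\circ/\chi_\varepsilon$ tends to $c$.

| $M$ | 1 | 2 | 3 | 4 | 5 |
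|---|---|---|---|---|---|
| $\lim D^*/\chi_\varepsilon$ | 0.215 | 0.431 | 0.600 | 0.692 | 0.750 |
| $c$ | 0.250 | 0.500 | 0.750 | 0.984 | 1.200 |

For $M=5$, Theorem 4 with $b=1/2$ gives $\lambda>1.27$ at every pair.

Next take $p=\mathcal N(0,1)$ and $q=\mathcal N(1.2,1)$, for which [13] reports $\mathrm{MMD}^2=0.2288$. The exponent guaranteed there is about $0.0016$. Here $R_{1,\rho}=0.72\rho/(1+\rho)$, and (1) bounds $G_{1,\rho}$ from below. This gives $r^\circ>0.64$ for $M=5$ and $r^\circ>0.12$ for $M=1$. For comparison, $R_{1,3}=0.54$, and a Gaussian choice of $m$ gives $G_{1,3}\le2\log1.27<0.48$.

## V. Summary and Future Work

For one anomalous stream, we determined the best constant in the universal bound on delay in terms of MMD or total variation, for every number of streams read per step. We also showed that, under the criterion of [13], the fixed-confidence constant can be exceeded at all pairs simultaneously. The best factor in Theorem 4 remains open, as do the analogues of (6) for several anomalies or an unknown number of them.

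## VI. Appendix

### A. Preliminaries

*Approximation.* Let $u,v>0$. Each of $G_{u,v}$ and $R_{u,v}$ is a continuous function of an integral $\int F(dp/d\nu,dq/d\nu)\,d\nu$. Here $\nu=p+q$, and $F$ is continuous on $[0,\infty)^2$ and homogeneous of degree one. By bounded martingale convergence, the values for the restrictions of $p,q$ to $\Pi_n$ converge to the values for $p,q$.

By compactness and homogeneity, for every $\eta>0$ there is $L$ such that
$$|F(z)-F(z')|\le\eta(\|z\|_1+\|z'\|_1)+L\|z-z'\|_1.$$
Summing over cells shows that there is a deterministic sequence $\xi_n\to0$ with
$$|G_{u,v}(\hat p,\hat q)-G_{u,v}(p,q)|\le\xi_n \tag{10}$$
whenever $\hat p,\hat q$ are distributions on $\Pi_n$ within $\ell_1$ distance $n^{-1/8}$ of the restrictions of $p,q$.

*Concentration.* Let $\hat P$ be the empirical distribution on $\Pi_n$ of at least $\omega n$ samples from $P$, where $\omega>0$. Hoeffding's inequality and a union bound over sets of cells give
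$$\mathbb P\big[\|\hat P-P\|_1>\tfrac12n^{-1/8}\big]\le2^{\sqrt n}e^{-\omega n^{3/4}/8}. \tag{11}$$
This bound remains summable after multiplication by $n$.

Now take $n_l\le n$ samples from each of $S$ independent streams with laws $P_l$. Each vector of types has probability at most $\exp(-\sum_ln_lD(\hat P_l\|P_l))$ [4, Ch. 11]. Hence, with all laws restricted to $\Pi_n$,
$$\mathbb P\Big[\sum_ln_lD(\hat P_l\|P_l)\ge x\Big]\le(n+1)^{S\sqrt n}e^{-x}. \tag{12}$$

### B. Proof of Theorem 1

No sample is used twice. We may therefore suppose that the scheduler and the verifiers read from separate independent infinite arrays. Let $\tau_i$ be the acceptance time of verifier $i$ on its own clock. Write $G=G_{w_1,a}(p,q)$ and $R=R_{w_2,b}(p,q)$. By (1), $R>0$, and $G>0$ if $\theta>0$.

*Error probability.* Let $j$ be the true index. An error requires $\tau_i<\infty$ for some $i\ne j$. Suppose verifier $i$ accepts at time $n$, and let $n_l$ be its number of samples from stream $l$. By convexity of $D$ and $kw_2=a+b$,
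$$\begin{aligned}\frac1n\sum_ln_lD(\hat P_l\|P_l)\ge{}&\big[w_1D(\hat P_i\|p)+aD(\hat P_{ij}\|p)\big]\\&+\big[w_2D(\hat P_j\|q)+bD(\hat P_{ij}\|p)\big].\end{aligned} \tag{13}$$
For $\theta>0$, the first bracket is at least $\Gamma_n\ge(C/n)^{1/\theta}$. For $\theta=0$, we discard it.

For the second bracket, fix $0<R''<R'<R$. Choose $m$ such that the restrictions of $p,q$ to $\Pi_m$ have $R_{w_2,b}>R'$. Consider pairs $(\alpha,\alpha')$ of distributions on $\Pi_m$ with
$$w_2D(\alpha\|q)+bD(\alpha'\|p)\le R'.$$
By lower semicontinuity, these pairs form a compact set. This set misses the diagonal, so it is empty or at positive distance from the diagonal. By (3), $\|\hat P_j-\hat P_{ij}\|_1\le n^{-1/8}$. Data processing therefore shows that the second bracket exceeds $R'$ for all $n$ beyond a deterministic value.

Since $\Gamma_n$ is bounded, acceptance requires $n\ge c_0C$ for a constant $c_0>0$. For $\theta>0$ and large $C$, (12) and (13) give
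$$\mathbb P_j[\tau_i<\infty]\le\sum_{n\ge c_0C}(n+1)^{S\sqrt n}e^{-n(R'-R'')}\,e^{-n[(C/n)^{1/\theta}+R'']}.$$
The weighted arithmetic–geometric mean inequality gives
$$n\big[(C/n)^{1/\theta}+R''\big]\ge C\,\theta^{-\theta}\Big(\frac{R''}{1-\theta}\Big)^{1-\theta}.$$
For $\theta=0$, use $nR''\ge CR''$ instead. The remaining factors sum to at most one for large $C$. Summing over $i\ne j$ and letting $R''\uparrow R$ proves the second bound in (4).

*Stopping time.* Let $i$ be the true index. For $n$ a multiple of $d$, let $E_n$ be the event that every stream read by verifier $i$ satisfies $\|\hat P_l-P_l\|_1\le\frac12n^{-1/8}$. On $E_n$, the first condition in (3) holds. If $\theta>0$, then (10) also gives $\Gamma_n\ge G-\xi_n$.

Fix $\eta>0$. For large $C$, the event $E_n$ implies $\tau_i\le n$ whenever $n\ge(1+\eta)CG^{-\theta}$. By (11),
$$\mathbb E_i[\tau_i]\le(1+\eta)CG^{-\theta}+O(1).$$
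The same argument gives $\mathbb E_i[\tau_i]<\infty$ for every fixed $C$.

For large $u$, the restrictions of $p$ and $q$ to $\Pi_u$ are more than $2u^{-1/8}$ apart in $\ell_1$. Suppose every $\hat Q_l$ is within $\frac12u^{-1/8}$ of its law. Then index $i$ has score at most $u^{-1/8}$ in the choice of leader. Since $S\ge3$, every other index has a larger score. Thus, by (11),
$$Z=\sum_u u\,\mathbf 1\{\text{the leader in round }u\text{ is not }i\}$$
has finite mean, and this mean does not depend on $C$.

The test uses at most $\tau_i+Z$ verification steps. If it begins $U$ rounds, then $U(U-1)/2\le\tau_i+Z$. Consequently,
$$N\le\tau_i+Z+S\big(1+\sqrt{2(\tau_i+Z)}\big).$$
Taking expectations, applying Jensen's inequality and letting $\eta\downarrow0$ proves the first bound in (4). The exponent (5) follows. ∎

### C. Proof of Theorem 2

Since $kw_2=M-s=\rho s$, we have $a=\rho w_1$. By homogeneity, $R_{w_2,b}/(1-\theta)=sR_{1,\rho}$. If $\theta>0$, then also $G_{w_1,a}/\theta=sG_{1,\rho}$. Hence (5) equals $r^\circ$. By (1),
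$$r^\circ\ge\frac{2s\rho}{1+\rho}\,\mathrm{TV}^2=2c\,\mathrm{TV}^2.$$
The remaining inequalities follow from (2) and $\Delta_\kappa^2\le2K$. ∎

### D. Proof of Theorem 3

We use the change-of-measure inequality of [9, Lemma 1]. Let $\mathbb P$ and $\mathbb P'$ have mutually absolutely continuous stream laws $P_l$ and $P'_l$, and let $N$ be almost surely finite. If $N_l$ counts the samples from stream $l$ and $E$ is determined at time $N$, then
$$\sum_l\mathbb E[N_l]\,D(P_l\|P'_l)\ge\mathbb P[E]\log\frac1{\mathbb P'[E]}-\log2. \tag{14}$$
Reading $M$ streams in one step is covered by reading them in succession.

Let $\mathbb P$ be hypothesis $1$ for the pair $(p,q_\varepsilon)$. Put $n=\mathbb E[N]$ and $n_l=\mathbb E[N_l]$, so that $n_l\le n$ and $\sum_ln_l=Mn$. Choose $j\ne1$ with the smallest $n_j$. Let $\mathbb P'$ be hypothesis $j$ for $(p'_\varepsilon,q'_\varepsilon)$.

For fixed $\alpha,\alpha'$, Taylor expansion gives
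$$D\big((1+\alpha\varepsilon h)p\,\big\|\,(1+\alpha'\varepsilon h)p\big)=(\alpha-\alpha')^2\chi_\varepsilon(1+O(\varepsilon)).$$
Here $|\alpha-\alpha'|$ equals $1-\mu$ for streams $1$ and $j$, and $\mu$ for the others. The left side of (14) is therefore at most $\chi_\varepsilon(1+O(\varepsilon))B$, where
$$B=(1-\mu)^2(n_1+n_j)+\mu^2(Mn-n_1-n_j).$$

We claim that $B\le cn$. There are three cases.

- If $s=M/2$, then $\mu=1/2$ and $B=Mn/4=cn$.
- If $M=S$, then $n_1+n_j=2n=sn$, so $B=[(1-\mu)^2s+\mu^2(M-s)]n=cn$.
- Otherwise $w_1=1$ and $s=1+(M-1)/(S-1)<M/2$. Then $B$ is increasing in $n_1+n_j$, and
$$n_1+n_j\le n_1+\frac{Mn-n_1}{S-1}\le sn.$$
Substituting $sn$ gives $B\le cn$.

Take $E=\{\delta=1\}$ in (14). Both maximal error probabilities tend to zero, so as $C\to\infty$ with $\varepsilon$ fixed,
$$\log\frac1{P_{\max}(p'_\varepsilon,q'_\varepsilon)}\le(1+o(1))\,c\chi_\varepsilon(1+O(\varepsilon))\,T(p,q_\varepsilon).$$
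The $O(\varepsilon)$ term does not depend on the test. Exchanging the two pairs leaves the values of $|\alpha-\alpha'|$ unchanged, so the inequality also holds with the pairs exchanged. Multiply the two inequalities and divide by $T(p,q_\varepsilon)T(p'_\varepsilon,q'_\varepsilon)$. Letting $C\to\infty$ and then $\varepsilon\to0$ proves (9).

At both pairs, Taylor expansion shows that $G_{1,\rho}$ and $R_{1,\rho}$ equal $\frac{\rho}{1+\rho}\chi_\varepsilon(1+O(\varepsilon))$. This gives the stated value of $r^\circ$.

Finally, let $p$ be uniform on two points $x,y$ separated by a measurable set, with $h(x)=1$ and $h(y)=-1$. Both pairs have $\mathrm{TV}=\varepsilon/2$, so $2\,\mathrm{TV}^2=\chi_\varepsilon$. They also have
$$\mathrm{MMD}^2=[\kappa(x,x)+\kappa(y,y)-2\kappa(x,y)]\,\mathrm{TV}^2.$$
The bracket can be made arbitrarily close to $\Delta_\kappa^2$. The last two assertions now follow from (9). ∎

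### E. Proof of Theorem 4

Suppose $G\ge xD^*$ and $R\ge yD^*$, with $x,y>0$. For $\theta=x/(x+y)$,
$$(G/\theta)^\theta\,(R/(1-\theta))^{1-\theta}\ge(x+y)D^*. \tag{15}$$
It thus suffices to find such bounds with $x+y>1$.

Write $I_f=\int p\,f(q/p)$, with the usual limiting conventions where a density vanishes. Every function $f$ used below satisfies $f(1)=f'(1)=0$. An inequality between second derivatives on $(0,1]$ or $[1,\infty)$ therefore implies the same inequality between the functions there. Since $-\log t\ge1-t$,
$$R_{1,b}\ge I_{g_b},\qquad g_b(z)=z+b-(1+b)z^{1/(1+b)}. \tag{16}$$
With $\gamma=b/(1+b)$, we have $g_b''(z)=\gamma z^{-1-\gamma}$.

**Case $M=S$.** Here $D^*=G_{1,k}=I_f$, where
$$f(z)=z\log z-(z+k)\log\frac{z+k}{1+k},\qquad f''(z)=\frac{k}{z(z+k)}.$$
The inequality $z+k\ge(z/\gamma)^\gamma(k/(1-\gamma))^{1-\gamma}$ gives
$$\frac{g_b''(z)}{f''(z)}=\frac\gamma k(z+k)z^{-\gamma}\ge b(kb)^{-\gamma}.$$
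Hence $R_{1,b}\ge b(kb)^{-\gamma}D^*$. Monotonicity and homogeneity give $G_{1,k-b}\ge(1-b/k)D^*$. Theorem 1 and (15) yield the stated $\lambda$. It exceeds one because $(kb)^{-\gamma}>k^{-\gamma}\ge1/k$.

**Case $M<S$.** Put $v=M/(k+1)\le1$, and let $w^*$ attain $D^*$. Both coordinates of $w^*$ are positive, since $D^*>0$.

*Step 1: $w_2^*\ge v/6$.* We may assume $w_2^*<1$. Put $t=w_1^*/(w_1^*+kw_2^*)$ and $m=tq+(1-t)p$. At the weights $(w_1^*,kw_2^*)$, the partial derivatives of $G$ are $D(q\|m)$ and $D(p\|m)$. Moving $w^*$ in the feasible direction $(-(k+1),1)$ cannot increase the objective, so
$$D(p\|m)\le\frac{k+1}kD(q\|m)\le2D(q\|m).$$
Let $Y=\int(p-q)^2/m$, which is finite and positive. Bounding relative entropy by the chi-square divergence gives $D(q\|m)\le(1-t)^2Y$. Since $\max\{p,m\}\le m/(1-t)$,
$$D(p\|m)\ge\frac12\int\frac{(p-m)^2}{\max\{p,m\}}\ge\frac12t^2(1-t)Y.$$
Thus $t^2\le4(1-t)$, so $t<5/6$ and $w_1^*\le5kw_2^*$. It follows that $M\le6(k+1)w_2^*$, as claimed.

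*Step 2: $D^*\le\frac{10}3kv\,R_{1,1/4}$.* Put $\psi=5g_{1/4}$, so that $\psi''(z)=z^{-6/5}$. Now let $m=(2q+p)/3$ and $\bar z=(2z+1)/3$. Then $D(q\|m)=I_{\phi_1}$ and $D(p\|m)=I_{\phi_2}$, where
$$\phi_1(z)=z\log(z/\bar z)-z+\bar z,\qquad \phi_2(z)=\bar z-1-\log\bar z.$$
Their second derivatives are $1/[z(2z+1)^2]$ and $4/(2z+1)^2$, respectively.

For $z\ge1$, we have $\phi_1''\le\psi''/3$. For $z\le1$, convexity in $\bar z$ gives $\phi_1(z)\le\frac13(z\log z-z+1)$, and $1/z\le\psi''(z)$. Hence $\phi_1\le\psi/3$ everywhere.

Next, $8z^{6/5}\le(2z+1)^2$ for all $z>0$. For $z\le1$, this follows from $8z\le(2z+1)^2$. For $z\ge1$, it follows from $z^{6/5}\le z+z(z-1)/5$. Hence $\phi_2\le\psi/2$.

Using (16) and $k/(k+1)\ge1/2$, we obtain
$$D^*\le\Big(\frac{w_1^*}3+\frac{kw_2^*}2\Big)5R_{1,1/4}\le\frac23kv\cdot5R_{1,1/4}.$$

*Step 3: a finite set of allocations.* Put $b=v/24$ and $\zeta=1/(24k)$. For a positive integer $J$, let $\mathcal W$ consist of the allocations with $w_1\in\{1/J,2/J,\dots,1\}$ and $w_2\ge v/6$. By Step 2, every $w\in\mathcal W$ satisfies
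$$R_{w_2,b}\ge\frac v6R_{1,1/4}\ge\frac{D^*}{20k}. \tag{17}$$

Consider the allocation $w=(1-\zeta)w^*+\zeta(0,v)$. It satisfies
$$w_1=(1-\zeta)w_1^*,\qquad kw_2-b=(1-\zeta)kw_2^*,\qquad w_2\ge(1+5\zeta)v/6.$$
Round $w_1$ up to a multiple of $1/J$, which reduces $w_2$ by at most $1/J$. By Step 1, we can choose $J$, depending only on $S$ and $M$, so that the rounded allocation belongs to $\mathcal W$ and satisfies $kw_2-b\ge(1-\frac1{23k})kw_2^*$. Therefore
$$\max_{w\in\mathcal W}G_{w_1,kw_2-b}\ge\Big(1-\frac1{23k}\Big)D^*. \tag{18}$$

*Step 4: the test.* Set $x=1-1/(23k)$, $y=1/(20k)$ and $\theta=x/(x+y)$. First collect $u=\lceil\sqrt C\rceil$ samples from each stream and find the leader as in Section III. Estimate $q$ by the leader's empirical distribution on $\Pi_u$, and $p$ by that of another stream. Select the $w\in\mathcal W$ that maximizes the resulting estimate of $G_{w_1,kw_2-b}$. Then run the test of Theorem 1 with parameters $(w,b,\theta)$ on fresh samples.

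By (10), (11) and the analysis of the leader in Section VI-B, the selected allocation attains the maximum in (18) with probability tending to one. The set $\mathcal W$ is finite, and each of its members gives expected delay $O(C)$. Hence (4) and (18) give
$$\limsup T/C\le(xD^*)^{-\theta}.$$
The error probability is at most the largest one over $\mathcal W$, which is bounded by (4) and (17). By (15), the test achieves $(x+y)D^*$, and
$$x+y=1+\frac3{460k}>1+\frac1{160k}.\qquad∎$$
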